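# Nearly Tight Bounds on the Number of Cascades Needed to Certify Robust Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust influence maximization asks for $k$ seed nodes whose spread is near-optimal for all edge probabilities inside given confidence intervals. Chen, Lin, Tan, Zhao and Zhou proposed narrowing the intervals by launching cascades from adaptively chosen seeds. We determine, up to logarithmic factors, how many cascades this takes in the worst case.

We consider the independent cascade model on directed graphs with $n$ nodes and at most $m$ edges, where $n\le m\le n(n-1)$. Each cascade starts from at most $k$ seeds and reveals the out-edges of the nodes it reaches. For every fixed target robust ratio in $(0,1)$, a sufficiently small fixed failure probability, and $k$ at most a small constant fraction of $n$, the answer is

$$\tilde\Theta\Big(\frac mk\cdot\min\big\{n^{1/3},\sqrt{n/k}\big\}\Big).$$

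The lower bound holds for every adaptive seeding rule and every valid way of forming the intervals. It is matched by an algorithm that seeds the nodes that reach the most uncertainty. If the seeds are fixed in advance, or if only the seeds' own out-edges are observed, the answer rises to $\tilde\Theta(mn/k^2)$.

## 1 Introduction

In *influence maximization* [2], a marketer gives a product to $k$ users of a social network and wants the resulting cascade of adoptions to be as large as possible. The probability that one user influences another has to be estimated, so in practice it is known only up to an interval. Chen et al. [1] measure a seed set $S$ by its *robust ratio* $g(\Theta,S)$. This is the worst ratio between the spread of $S$ and the optimal spread over a product of intervals $\Theta$. If $\Theta$ contains the true probabilities, a large robust ratio certifies that $S$ is a good choice.

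Wide intervals may certify no seed set at all. Chen et al. therefore pose the problem of *sampling for improving robust influence maximization*, and compare three methods:

- uniform sampling, which follows a predetermined schedule;
- out-edge sampling (OES-RIM), which observes the edges leaving adaptively chosen seeds;
- information cascade sampling (ICS-RIM), which observes whole cascades from adaptively chosen seeds.

The third method performs best in their experiments, but they bound the cost of the first only. This leaves open how much cascade sampling can achieve, and whether its advantage can be proved.

In this paper we answer both questions, measuring cost by the number of trial campaigns with at most $k$ seeds, which we call *queries*. Since $\lceil n/k\rceil$ queries can sample every edge once, Theorem 6 of [1] gives a bound of $\tilde O(m^2n^3/k^3)$ queries for a fixed accuracy and arbitrary edge probabilities. Let

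$$D=\min\big\{n^{1/3},\sqrt{n/k}\big\}.$$

Fix a target ratio $\rho\in(0,1)$ and a failure probability that is small enough in terms of $\rho$. For $n\le m\le n(n-1)$ and $k\le c(\rho)\,n$, we show that the worst-case number of queries is as follows.

| | Predetermined seeds | Adaptive seeds |
|---|---|---|
| Out-edges of the seeds observed | $\tilde\Theta(mn/k^2)$ | $\tilde\Theta(mn/k^2)$ |
| Whole cascade observed | $\tilde\Theta(mn/k^2)$ | $\tilde\Theta(mD/k)$ |

Adaptivity and cascade feedback together thus save a factor of about $n^{2/3}$ when $k=1$. Either one alone saves at most logarithmic factors.

The lower bound for adaptive cascades (Section 3) uses a network just below its critical point. There a seed reaches only about $D$ nodes, yet a relative change of about $1/D$ in the probabilities changes the spread by a large constant factor. The upper bound (Section 4) shows that no network is substantially worse. It rests on an inequality that compares the sensitivity of an optimal seed set to each edge with the probability that its cascade observes that edge.

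To summarize, we contribute (a) a lower bound for all adaptive cascade samplers; (b) an algorithm that matches it up to logarithmic factors, along with an example on which ICS-RIM never stops; and (c) nearly tight bounds for predetermined and out-edge sampling (Section 5). The longer proofs are in the appendix.

### 1.1 Additional Related Work

He and Kempe [3, 4] study the instability and the computational hardness of influence maximization when the intervals are given. Both [1] and [3] use the percolation threshold to build unstable instances. Our lower bound starts from that idea. It must also handle every density and budget, and a sampler that decides which intervals to narrow.

Finding a good seed set can be much cheaper than certifying it with intervals. Sadeh, Cohen and Kaplan [5] and Spaeh et al. [6] bound the number of simulations needed to find one, and Eckles et al. [7] bound the number of queries to an unknown network. As noted in [5], $O(k\epsilon^{-2}\log n)$ samples per edge suffice for finding, which amounts to $\tilde O(n)$ queries for $k=1$ and fixed $\epsilon$. The idea of controlling fluctuations by the value of the best single seed appears in [5], with a factor equal to the depth of the diffusion. Our inequality does not depend on the depth.

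The closest inequalities come from online influence maximization. Wang and Chen [8] weight the error on each edge by its triggering probability, and Liu et al. [9] also weight it by its variance. These conditions lead to additive regret bounds. Lemma 5 below is a differential inequality with the same two weights. It is relative to the optimal spread, holds on all directed graphs, and has a nearly optimal coefficient.

Our seeding rule is a version of the *strategic exploration* heuristic of Vaswani, Lakshmanan and Schmidt [10], which favors rarely sampled edges. Weights of order $1/t$ after $t$ samples are also used in reward-free reinforcement learning [11].

The proofs borrow several standard ideas: change of measure [12], path counting under a triangle condition [13], generalized de Bruijn graphs [14], negative correlation of disconnected clusters [15], and martingales built from an exploration process [16, 17].

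## 2 Model and Problem Definition

Let $G=(V,E)$ be a directed graph without loops or parallel edges. It has $n\ge2$ nodes and at most $m$ edges, where $n\le m\le n(n-1)$. The budget satisfies $1\le k\le n$.

Given $\theta=(p_e)_{e\in E}\in[0,1]^E$, the *live-edge graph* $L$ contains each edge $e$ independently with probability $p_e$. Let $R_L(S)$ be the set of nodes reachable from $S$ in $L$, including $S$. For node weights $w\ge0$, write $w(A)=\sum_{u\in A}w_u$ and

$$\sigma^w_\theta(S)=\mathbb E\big[w(R_L(S))\big],\qquad \mathrm{OPT}^w(\theta)=\max_{|S|=k}\sigma^w_\theta(S).$$

We omit $w$ when all weights are 1.

The function $\sigma_\theta^w$ is monotone in $\theta$, and monotone and submodular in $S$ [2]. Hence the greedy algorithm finds a $k$-set of value at least $(1-1/e)\mathrm{OPT}^w(\theta)$ [18]. As in [1], we assume a value oracle for the spread under any *known* parameter vector. Using it requires no samples from the network.

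A *parameter space* is a product $\Theta=\times_e[l_e,r_e]$, with corners $\theta^-=(l_e)$ and $\theta^+=(r_e)$. The robust ratio of a $k$-set $S$ is

$$g(\Theta,S)=\min_{\theta\in\Theta}\frac{\sigma_\theta(S)}{\mathrm{OPT}(\theta)}.$$

The algorithm LUGreedy of [1] computes the greedy sets for $\theta^-$ and $\theta^+$, and returns the one that is better under $\theta^-$. By monotonicity, its output satisfies

$$g(\Theta,S)\ge\Big(1-\frac1e\Big)\frac{\mathrm{OPT}(\theta^-)}{\mathrm{OPT}(\theta^+)}.\tag{1}$$

An exact maximizer of $\sigma_{\theta^-}$ satisfies (1) without the factor $1-1/e$.

A *sampler* knows $G$ and $k$ but not $\theta$, and may be randomized. In a *cascade query* it names a set $A$ of at most $k$ nodes. A fresh $L$ is drawn, and the sampler sees the state of every edge whose tail lies in $R_L(A)$. This is the feedback used by ICS-RIM. In an *out-edge query* it sees only the edges whose tail lies in $A$. A sampler is *predetermined* if it chooses all its query sets before making any observation.

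**Problem 1 (Certifying a seed set).** Given $G$, $k$ and $\rho,\gamma\in(0,1)$, make at most $T$ queries and output a parameter space $\Theta_{\rm out}$ and a $k$-set $S_{\rm out}$ such that, for every $\theta$,

$$\Pr_\theta\big[\theta\in\Theta_{\rm out}\text{ and }g(\Theta_{\rm out},S_{\rm out})\ge\rho\big]\ge1-\gamma.$$

We call a solution a *$(\rho,\gamma)$-sampler*, and we call an outcome in this event *successful*. The goal is to minimize $T$. Note that $T$ counts campaigns, whereas [1] reports the number of individual edge observations.

Throughout, $\lambda=\ln(3n)$, and $\mathrm{kl}(p,p')$ is the relative entropy between Bernoulli distributions with means $p$ and $p'$. Tildes hide powers of $\log n$.

## 3 Lower Bound for Cascade Sampling

**Theorem 1.** *For every $\rho\in(0,1)$ there are $c,\gamma_0>0$ with the following property. For all $n\le m\le n(n-1)$ and $1\le k\le cn$, there is a graph with $n$ nodes and at most $m$ edges on which every $(\rho,\gamma)$-sampler with $\gamma\le\gamma_0$ needs*

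$$T\ge c\cdot\frac mk\cdot\min\big\{n^{1/3},\sqrt{n/k}\big\}$$

*cascade queries.*

The first ingredient says that valid intervals, however they are computed, cannot exclude a nearby value on many edges without many observations.

**Lemma 2.** *Run a $(\rho,\gamma)$-sampler with $\gamma<1/2$ under $\theta$. Let $E_0$ be a set of $M$ edges that all have probability $p$, and let $\bar t$ be the expected total number of observations of these edges. Fix $p'\in(0,1)$, and let $U$ be the set of edges in $E_0$ whose output interval does not contain $p'$. If*

$$\gamma+\sqrt{\frac{\bar t\cdot\mathrm{kl}(p,p')}{2M}}\le\delta,$$

*then some successful outcome has $|U|\le2\delta M$.*

*Proof.* For $e\in E_0$, let $\theta^e$ be $\theta$ with $p_e$ replaced by $p'$, and let $t_e$ be the number of observations of $e$. Every query can be generated by revealing one fresh edge state at a time, with the next edge determined by the past. By the chain rule, the relative entropy between the transcripts under $\theta$ and $\theta^e$ is $\mathbb E_\theta[t_e]\,\mathrm{kl}(p,p')$.

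Under $\theta^e$, the event $e\in U$ has probability at most $\gamma$. Pinsker's inequality therefore gives

$$\Pr_\theta[e\in U]\le\gamma+\sqrt{\mathbb E_\theta[t_e]\,\mathrm{kl}(p,p')/2}.$$

Summing over $e$ and using concavity, we get $\mathbb E|U|\le\delta M$. So $|U|\le2\delta M$ with probability at least $1/2$, while success has probability greater than $1/2$. ∎

The second ingredient is a graph in which cascades rarely collide. For a prime $N$ and $2\le d\le N$, let $H(N,d)$ have node set $\mathbb Z_N$ and edges

$$x\to dx+j\pmod N,\qquad j=0,\dots,d-1,$$

with loops deleted. Before the deletion, all in-degrees and out-degrees equal $d$. There is exactly one loop for each $j$, so $d(N-1)$ edges remain.

**Lemma 3.** *Let $K$ be a positive integer, and let $\tau$ be a positive multiple of $4K$ with $\tau^3\le N$ and $k\tau^2\le N$. Put*

$$p=\frac{1-K/\tau}{d},\qquad p'=\frac{1-1/\tau}{d}.$$

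*If at most $dN/K$ edges of $H(N,d)$ have probability $p$ and all others have probability $p'$, then some $k$-set has spread at least $k\tau/32$.*

The two conditions on $\tau$ explain the two terms in $D$. The first keeps a cascade from colliding with itself. The second keeps the cascades of different seeds from colliding with each other.

*Proof of Theorem 1.* Let $K=\lfloor64/\rho\rfloor+1$ and $\gamma_0=1/(4K^2)$, and take $c\le(4K)^{-4}$. By Bertrand's postulate there is a prime $N\in[n/(4K),n/(2K)]$. Put $d=\min\{N,\lfloor m/(KN)\rfloor\}$, so that $d\ge2$.

Let $G$ consist of $K$ disjoint copies of $H(N,d)$, padded with isolated nodes. Its number of edges $M=Kd(N-1)$ satisfies $m/(32K)\le M\le m$.

Let $\tau$ be the largest multiple of $4K$ that is at most $\min\{N^{1/3},\sqrt{N/k}\}$. It is positive because $N/k\ge(4K)^3$, and it satisfies $\tau\ge D/(4\sqrt K)$. Take $p$ and $p'$ from Lemma 3, and let $\theta$ give probability $p$ to every edge.

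Under $\theta$, one seed reaches at most $\sum_{t\ge0}(dp)^t=\tau/K$ nodes in expectation. With $E_0=E$ we therefore have $\bar t\le Tkd\tau/K$. Also,

$$\mathrm{kl}(p,p')\le\frac{(p'-p)^2}{p'(1-p')}\le\frac{4K^2}{\tau^2d}.$$

Suppose that $T\le\tau M/(32K^5k)$. Then Lemma 2 applies with $\delta=1/(2K^2)$, and gives a successful outcome with $|U|\le M/K^2\le dN/K$.

In this outcome, some copy of $H(N,d)$ contains at most $k/K$ nodes of $S_{\rm out}$. Obtain $\theta'$ from $\theta$ by raising to $p'$ every edge of that copy that is not in $U$. Since $\Theta_{\rm out}$ is a product and contains $\theta$, it contains $\theta'$.

Under $\theta'$, a seed in the chosen copy has spread at most $\sum_t(dp')^t=\tau$, and any other seed has spread at most $\tau/K$. Hence $\sigma_{\theta'}(S_{\rm out})\le2k\tau/K$. Lemma 3 gives $\mathrm{OPT}(\theta')\ge k\tau/32$. It follows that $g(\Theta_{\rm out},S_{\rm out})\le64/K<\rho$, contradicting success.

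Thus $T>\tau M/(32K^5k)$, which is at least $cmD/k$ once $c$ is small enough in terms of $K$. ∎

## 4 Algorithm and Analysis for Cascade Sampling

### 4.1 Uncertainty Cascade Sampling

ICS-RIM launches cascades from the current LUGreedy set $S$. It stops when the *gap ratio*, which is $\sigma_{\theta^-}(S)$ divided by the greedy value under $\theta^+$, exceeds a threshold. This rule can ignore the edges that keep the ratio small.

**Example 1.** Let $k=1$. The graph consists of an edge $(a,b)$ of probability 1 and a disjoint star with $n-3$ out-edges of probability 0. Start with $t_0\ge1$ samples of every edge, and use the intervals of [1, Lemma 7], clipped to $[0,1]$. Then $l_{(a,b)}>0$, while every star edge has $l_e=0$ and $r_e\ge1/t_0$.

LUGreedy returns $\{a\}$ in every iteration, so the star is never sampled again. Both the gap ratio and the robust ratio remain at most $2/(1+(n-3)/t_0)$. For any fixed $t_0$ and any positive threshold, ICS-RIM therefore never stops once $n$ is large.

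We keep the use of $\theta^-$ but change the objective: each node is weighted by the uncertainty of its out-edges. Let $d_x$ be the out-degree of $x$, and let $t_x$ be the number of cascades that have reached $x$ so far. Put $\psi(p)=\arcsin\sqrt p$. For an edge $e$ with tail $x$ and empirical mean $\hat p_e$, define

$$[l_e,r_e]=\Big\{p\in[0,1]:|\psi(p)-\psi(\hat p_e)|\le\sqrt{\Lambda/t_x}\Big\},\qquad h_x=d_x\min\{3,\,4\Lambda/t_x\}.\tag{2}$$

If $t_x=0$, the interval is $[0,1]$ and $h_x=3d_x$. The parameters are

$$\beta=\frac{\epsilon^2k}{576\lambda D},\qquad\Lambda=\ln\frac{4mT}{\gamma},$$

where $T$ is the least positive integer with $T\ge(48m/\beta)\ln^2(4mT/\gamma)$.

**Algorithm 1: UCS-RIM$(G,k,\epsilon,\gamma)$**

1. Set $t_x\leftarrow0$ for all $x\in V$.
2. Repeat at most $T$ times:
   - (a) Compute $\Theta$ and $h$ from (2).
   - (b) Let $A$ be the greedy $k$-set for $\sigma^h_{\theta^-}$.
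   - (c) If $\sigma^h_{\theta^-}(A)\le\beta/2$, go to step 3.
   - (d) Make a cascade query at $A$ and record the observations.
3. Return $\Theta$ and $\mathrm{LUGreedy}(G,k,\Theta)$.

**Theorem 4.** *For every graph, every budget $k$ and all $\epsilon,\gamma\in(0,1)$, UCS-RIM is a $\big((1-1/e)(1-\epsilon),\gamma\big)$-sampler that makes*

$$O\Big(\frac{mD}{k\epsilon^2}\,\log n\,\log^2\frac n{\epsilon\gamma}\Big)$$

*cascade queries. If step 3 maximizes $\sigma_{\theta^-}$ exactly, it is a $(1-\epsilon,\gamma)$-sampler.*

### 4.2 Stability of the Optimal Spread

The next lemma is the main step of the analysis.

**Lemma 5 (sensitivity).** *Fix $\theta$ and weights $w\ge0$, and let $S$ attain $\sigma=\mathrm{OPT}^w(\theta)$. Write*

$$q_x=\Pr[x\in R_L(S)],\qquad v_e=p_e(1-p_e),\qquad\partial_e=\frac{\partial\sigma^w_\theta(S)}{\partial p_e}.$$

*Then*

$$\text{(a)}\quad\sum_ev_e\partial_e^2\le\frac{8\lambda\sigma^2}{k},\qquad\qquad\text{(b)}\quad\sum_{e=(x,y):\,q_x>0}\frac{v_e\partial_e^2}{q_x}\le\frac{36\lambda D\sigma^2}{k}.$$

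To first order, the sum in (a) is the variance of the estimated spread per sample of every edge. The sum in (b) is the variance per cascade from $S$, since an edge with tail $x$ is then seen only with probability $q_x$.

We now integrate these bounds across a parameter space. Let $a_e=\psi(r_e)-\psi(l_e)$.

**Lemma 6.** *Let $\epsilon\in(0,1)$, and suppose that one of the following holds.*

1. *There are weights $h$ with $h_x\ge\sum_{e=(x,y)}a_e^2$ for every $x$ and $\mathrm{OPT}^h(\theta^-)\le\beta$.*
2. *$\sum_ea_e^2\le\epsilon^2k/(32\lambda)$.*

*Then $\mathrm{OPT}^w(\theta^-)\ge(1-\epsilon)\,\mathrm{OPT}^w(\theta^+)$ for all weights $w\ge0$.*

*Proof.* We may assume that $w\ne0$ and that some $a_e$ is positive. For $z\in[0,1]$, define $\theta(z)$ by $p_e(z)=\sin^2(\psi(l_e)+za_e)$. This path runs from $\theta^-$ to $\theta^+$, and $p_e'(z)=2a_e\sqrt{v_e}$.

The function $f_w(z)=\mathrm{OPT}^w(\theta(z))$ is positive. It is a maximum of finitely many smooth functions, so it is Lipschitz. At any interior point where it is differentiable, its derivative equals that of the spread of any optimal set. Thus, almost everywhere,

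$$f_w'=2\sum_ea_e\sqrt{v_e}\,\partial_e.$$

In case 2, Cauchy–Schwarz and Lemma 5(a) give $f_w'\le\epsilon f_w$.

In case 1, note that $\partial_e=0$ if the tail $x$ of $e$ has $q_x=0$. Note also that $\sum_{e=(x,y)}q_xa_e^2\le\sum_xq_xh_x\le f_h$. Cauchy–Schwarz and Lemma 5(b) give

$$f_w'\le\kappa\sqrt{f_h}\,f_w,\qquad\text{where }\kappa=12\sqrt{\lambda D/k}.\tag{3}$$

We first apply (3) with $w=h$, obtaining $(f_h^{-1/2})'\ge-\kappa/2$. Since $f_h(0)^{-1/2}\ge\beta^{-1/2}=2\kappa/\epsilon$, we have $f_h^{-1/2}\ge\kappa/\epsilon$ on all of $[0,1]$. Substituting this into (3) gives $f_w'\le\epsilon f_w$ for every $w$.

In both cases, $f_w(0)\ge\exp(-\epsilon)f_w(1)\ge(1-\epsilon)f_w(1)$. ∎

*Proof of Theorem 4.* We check that the intervals are valid, that passing the test in step 2(c) yields a certificate, and that the test is passed in time.

**Validity.** Whether a cascade observes an edge does not depend on the state of that edge. We may therefore read the successive observations of each edge from its own i.i.d. sequence. For the mean $\hat p$ of the first $t$ entries, the Chernoff–Hoeffding bound [19] gives $\Pr[\mathrm{kl}(\hat p,p)>\Lambda/t]\le2\exp(-\Lambda)$. By Jensen's inequality,

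$$\mathrm{kl}(\hat p,p)\ge-2\ln\Big(\sqrt{\hat pp}+\sqrt{(1-\hat p)(1-p)}\Big)=-2\ln\cos\big(\psi(\hat p)-\psi(p)\big)\ge\big(\psi(\hat p)-\psi(p)\big)^2.$$

A union bound over all edges and all $t\le T$ shows that, with probability at least $1-\gamma/2$, we have $\theta\in\Theta$ in every round.

**Certificate.** By (2), an edge with tail $x$ has $a_e^2\le\min\{\pi^2/4,4\Lambda/t_x\}$. If the test is passed, the greedy guarantee gives $\mathrm{OPT}^h(\theta^-)\le\beta$. Case 1 of Lemma 6 and (1) then give the claimed robust ratios.

**Termination.** Let $Y_i\in[0,1]$ be the $h$-weight of the set reached in round $i$, divided by $3m$, where $h$ is the weight vector of that round. Every visit to $x$ increases $t_x$ by one. Since $\Lambda\ge1+\ln T$, every run satisfies

$$\sum_iY_i\le\frac1{3m}\sum_xd_x\big(3+4\Lambda(1+\ln T)\big)\le3\Lambda^2.$$

Call a round *active* if it makes a query and its parameter space contains $\theta$. This is determined before the query is answered. In an active round $\theta\ge\theta^-$, so the conditional mean of $Y_i$ is at least $\beta/(6m)$. As $\exp(-y)\le1-y/2$ on $[0,1]$, the conditional mean of $\exp(-Y_i)$ is at most $\exp(-\beta/(12m))$. Multiplying over the rounds,

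$$\Pr[\text{all $T$ rounds are active}]\le\exp\Big(3\Lambda^2-\frac{T\beta}{12m}\Big)\le\exp(-\Lambda^2)\le\frac\gamma2.$$

So with probability at least $1-\gamma$, the intervals are valid and the test is passed. The bound on the number of queries follows from the definition of $T$. ∎

Because Lemma 6 holds for all $w$, the output parameter space also certifies greedy seed sets for any node weights chosen after sampling has ended. Moreover, the factor $D$ in Lemma 5(b) is optimal up to logarithmic factors in the range of Theorem 1, since a smaller factor would give a sampler that contradicts that theorem.

## 5 Predetermined and Out-Edge Sampling

UCS-RIM chooses its seeds adaptively and observes whole cascades. The next theorem shows that it needs both features.

**Theorem 7.**

1. *For every graph, every $k$ and all $\epsilon,\gamma\in(0,1)$, a predetermined sampler attains the ratios of Theorem 4, with failure probability at most $\gamma$, using $O\big(\frac{mn}{k^2\epsilon^2}\log n\log\frac n\gamma\big)$ out-edge queries.*
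2. *For every $\rho\in(0,1)$ there are $c,\gamma_0>0$ with the following property. For all $n\le m\le n(n-1)$ and $1\le k\le cn$, there is a graph with $n$ nodes and at most $m$ edges on which a $(\rho,\gamma)$-sampler with $\gamma\le\gamma_0$ needs*
$$T\ge\frac{c\,mn}{k^2\log^3n}$$
*if it uses predetermined cascade queries, or if it uses adaptive out-edge queries.*

The graph in part 2 hides a few nodes whose cascades observe many of the relevant edges. A predetermined sampler rarely seeds these nodes. An out-edge sampler may find them, but gains nothing from seeding them.

## 6 Conclusion

For a fixed target ratio, a small fixed failure probability and $k\le c(\rho)n$, certifying a seed set with intervals takes $\tilde\Theta(mD/k)$ adaptive cascades in the worst case. This limits every refinement of information cascade sampling. It also shows that, counted in campaigns, a suitable cascade sampler has a polynomial advantage over predetermined and out-edge sampling whenever $n/k$ is polynomially large.

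Several questions remain. We have not determined the logarithmic factors or the optimal dependence on $\epsilon$, and our lower bounds require $\gamma$ to be small in terms of $\rho$. All our results concern the worst case, and we have not evaluated UCS-RIM experimentally. It would be useful to know how large the sum in Lemma 5(b) is on real networks, since a smaller value there could allow earlier stopping.

## Appendix

## A Proof of Lemma 3

Restore the loops and give them probability $p'$. This changes no spread. The uniform distribution is stationary for the random walk on the resulting graph. A random walk of length $t$ from $x$ ends at $d^tx+J\bmod N$, where $J$ is uniform on $\{0,\dots,d^t-1\}$ and determines the walk.

**Collisions.** Start two independent walks of lengths $t\ge t'\ge0$ from the same uniform node $x$. We claim that

$$\Pr[\text{the walks are different and end at the same node}]\le2/N.\tag{4}$$

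There are three cases.

- If $d^t>N$, then $J$ takes any given residue with probability at most $\lceil d^t/N\rceil/d^t\le2/N$.
- If $d^t\le N$ and $t=t'$, different walks have different endpoints.
- If $d^t\le N$ and $t>t'$, then $d^t-d^{t'}$ is invertible modulo the prime $N$. For each choice of the two offsets, exactly one $x$ makes the endpoints equal.

**Clean paths.** Choose seeds $z_1,\dots,z_k$ independently and uniformly. Let $\pi=(x_0,\dots,x_j)$ be a simple path with $x_0=z_i$ and $0\le j<\tau/4$. Call the pair $(i,\pi)$ *clean* if:

1. all edges of $\pi$ are live;
2. no $z_{i'}$ with $i'\ne i$ reaches a node of $\pi$ by a live path, possibly empty, that uses no edge of $\pi$;
3. for no $a<b$ is there a live path from $x_a$ to $x_b$ that uses no edge of $\pi$.

Distinct clean pairs have distinct endpoints. To see this, let $(i,\pi)$ be clean and let $(i',\pi')$ be another clean pair with the same endpoint. If $i'\ne i$, the part of $\pi'$ up to its first node on $\pi$ violates condition 2. If $i'=i$, then $\pi'$ first departs from $\pi$ at some $x_a$ and next meets $\pi$ at some $x_b$. We have $b>a$ because $\pi'$ is simple, and this violates condition 3. So the number of reached nodes is at least the number of clean pairs.

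**Counting.** Fix $i$ and $j$. Let $\pi$ be a random walk of length $j$ from a uniform node, and put $Y=\prod_{e\in\pi}(dp_e)\in[0,1]$. For a fixed simple path, conditions 2 and 3 are independent of condition 1. Hence the expected number of clean pairs with these $i$ and $j$ is

$$\mathbb E\big[Y\cdot\mathbf 1\{\pi\text{ is simple and satisfies conditions 2 and 3}\}\big].\tag{5}$$

Each step of $\pi$ is uniform among the $dN$ edges, so

$$\mathbb EY\ge1-\mathbb E\sum_{e\in\pi}(1-dp_e)\ge1-j\Big(\frac1\tau+\frac1K\cdot\frac K\tau\Big)\ge\frac12.$$

We bound the three ways to fail, using $j+1\le\tau/4$.

- By (4) with $t'=0$, the walk repeats a node with probability at most $\binom{j+1}2\frac2N\le\frac1{16}$.
- A uniform seed reaches a given node with probability at most $\frac1N\sum_{t\ge0}(dp')^t=\tau/N$. So condition 2 fails with probability at most $k(j+1)\tau/N\le\frac14$.
- A path violating condition 3 is a walk from $x_a$ to $x_b$ that differs from the corresponding segment of $\pi$. If it has length $t$, it is live with probability at most $d^{-t}(dp')^t$. By (4), condition 3 fails with probability at most $\binom{j+1}2\frac2N\sum_{t\ge1}(dp')^t\le\frac{\tau^3}{16N}\le\frac1{16}$.

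Therefore (5) is at least $\frac12-\frac1{16}-\frac14-\frac1{16}=\frac18$. Summing over the $k$ values of $i$ and the $\tau/4$ values of $j$, the expected spread is at least $k\tau/32$. Some choice of the seeds attains this value, and we pad it to $k$ distinct nodes. ∎

## B Proof of Lemma 5

We may assume that $\sigma>0$. Put $\mu=\sigma/k$. Let $\xi_e$ be the indicator that $e$ is live, and write $y\to u$ if $y$ reaches $u$ in $L$. Put $R=R_L(S)$ and $R_e=R_{L-e}(S)$.

Call $e$ *pivotal for $u$* if $u\in R_{L+e}(S)\setminus R_e$, and let $I_e$ be the total weight of the nodes for which $e$ is pivotal. Neither $R_e$ nor $I_e$ depends on $\xi_e$. Since the spread is affine in $p_e$, we have $\partial_e=\mathbb EI_e$.

Optimality of $S$ enters only through the following bound, valid for every node $y$:

$$\sum_uw_u\Pr[y\to u,\ u\notin R]=\sigma^w_\theta(S\cup\{y\})-\sigma\le\mu.\tag{6}$$

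This is trivial for $y\in S$. For $y\notin S$, submodularity gives an element of $S\cup\{y\}$ whose removal loses at most a $1/(k+1)$ fraction of the value. Hence $\sigma\ge\frac k{k+1}\sigma^w_\theta(S\cup\{y\})$, which is (6).

Keeping only the term $u=y$ in (6) and summing over $y$, we also get

$$w(V)\le\sigma+n\mu\le2n\mu.\tag{7}$$

The proof uses a backward exploration to bound the contribution of large cascades, and a forward exploration to bound that of small ones.

### B.1 Backward exploration

Fix a node $u$ and start with $B=\{u\}$. While some unrevealed edge has its head in $B$, reveal the first such edge in a fixed order. If it is live, add its tail to $B$. At the end, $B=\{y:y\to u\}$, and the revealed edges are exactly those with head in $B$. Let $\mathcal F_j$ be the history after $j$ steps, and let $\mathcal F_{\rm end}$ be the full history.

Let $\mathcal B$ be a family of node sets that is closed under taking supersets. Then

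$$\Pr[u\notin R,\ R\in\mathcal B\mid\mathcal F_{\rm end}]\le\Pr[R\in\mathcal B]\cdot\mathbf 1\{u\notin R\}.\tag{8}$$

Indeed, $u\notin R$ means that $B\cap S=\emptyset$, which is determined by $\mathcal F_{\rm end}$. In that case $R$ is the set reachable from $S$ inside $V\setminus B$. All edges there are unrevealed, and reachability in a subgraph is stochastically dominated by reachability in the whole graph.

**Lemma 8.** *Let $s=\Pr[R\in\mathcal B]$ and $\partial_e^{\mathcal B}=\mathbb E[I_e\mathbf 1\{R_e\in\mathcal B\}]$. Then*

$$\sum_ev_e(\partial_e^{\mathcal B})^2\le8\lambda s\mu\sigma.$$

*Proof.* If $s=0$, every $\partial_e^{\mathcal B}$ vanishes because $R_e\subseteq R$. Assume that $s>0$. Fix $u$, let $f(L)=\mathbf 1\{u\notin R,\ R\in\mathcal B\}$, and consider the martingale $X_j=\mathbb E[f\mid\mathcal F_j]/s$. By (8),

$$0\le X_j\le\Pr[u\notin R\mid\mathcal F_j]\le1.\tag{9}$$

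Moreover, $1-X_0=\Pr[u\in R,\ R\in\mathcal B]/s\le q_u/s$.

*Increments.* Let $e_j=e=(x,y)$ be the edge revealed after the history $\mathcal F_j$. At that time $y\to u$ is already known. If $x\notin R_e$, adding $e$ does not change the reachable set. If $x\in R_e$, adding $e$ puts $u$ in it. Therefore

$$f(L-e)-f(L+e)=\mathbf 1\{e\text{ is pivotal for }u,\ R_e\in\mathcal B\}.$$

Let $J_j$ be the conditional probability of the event on the right, given $\mathcal F_j$. Then

$$X_{j+1}-X_j=-(\xi_e-p_e)J_j/s.\tag{10}$$

*A potential function.* Put $\eta=1/(2n)$ and $\phi(z)=\ln\frac{1+\eta}{z+\eta}$. By convexity, $0\le\phi(z)\le(1-z)\phi(0)\le\lambda(1-z)$ on $[0,1]$. For $a,b\in(0,2]$,

$$\frac{b-a}a-\ln\frac ba=\int_a^b\frac{t-a}{at}\,dt\ge\frac{(b-a)^2}{4a}.$$

Apply this with $a=X_j+\eta$ and $b=X_{j+1}+\eta$. The term $(b-a)/a$ has conditional mean zero, and the logarithms telescope. Hence

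$$\mathbb E\sum_j\frac{(X_{j+1}-X_j)^2}{X_j+\eta}\le4\,\mathbb E\phi(X_{\rm end})\le4\lambda(1-X_0)\le\frac{4\lambda q_u}s.\tag{11}$$

*Summing over edges and targets.* Define

$$A_e^u=\mathbb E\sum_j\mathbf 1\{e_j=e\}\frac{J_j^2}{X_j+\eta},\qquad C_e^u=\mathbb E\sum_j\mathbf 1\{e_j=e\}(X_j+\eta).$$

By (10) and (11), $\sum_ev_eA_e^u\le4\lambda sq_u$.

The edge $e=(x,y)$ is revealed exactly when $y\to u$. So (9) gives $C_e^u\le\Pr[y\to u,\ u\notin R]+\eta$, and then (6) and (7) give $\sum_uw_uC_e^u\le2\mu$.

An edge that is pivotal for $u$ is always revealed. By Cauchy–Schwarz,

$$\Pr[e\text{ is pivotal for }u,\ R_e\in\mathcal B]=\mathbb E\sum_j\mathbf 1\{e_j=e\}J_j\le\sqrt{A_e^uC_e^u}.$$

Summing with weights $w_u$ and applying Cauchy–Schwarz again gives $(\partial_e^{\mathcal B})^2\le2\mu\sum_uw_uA_e^u$. Therefore

$$\sum_ev_e(\partial_e^{\mathcal B})^2\le8\lambda s\mu\sum_uw_uq_u=8\lambda s\mu\sigma.\qquad∎$$

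Taking $\mathcal B$ to be the family of all sets proves part (a) of Lemma 5.

### B.2 Rarely reached nodes

By part (a), the edges whose tail has $q_x>1/2$ contribute at most $16\lambda\mu\sigma$ to the sum in part (b). Call $x$ *light* if $0<q_x\le1/2$. For $e=(x,y)$, put $\Delta_e=\partial_e/q_x$ if $x$ is light, and $\Delta_e=0$ otherwise. Define new node weights

$$\omega_x=\sum_{e=(x,y)}v_e\Delta_e^2.$$

**Lemma 9.** *Every edge satisfies $(1-p_e)\Delta_e\le\mu$, and every node satisfies $\omega_x\le2\mu^2$.*

*Proof.* Let $x$ be light and let $e=(x,y)$. If $e$ is blocked and pivotal for $u$, then $y\to u$, $u\notin R$ and $x\in R$. The event $y\to u$ is determined by $\mathcal F_{\rm end}$. So (8), applied to the family of sets containing $x$, gives

$$(1-p_e)\Pr[e\text{ is pivotal for }u]\le q_x\Pr[y\to u,\ u\notin R].$$

Summing with weights $w_u$ and using (6) proves the first claim.

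For the second claim, it now suffices to show that $\sum_{e=(x,y)}p_e\partial_e\le2q_x\mu$. Note that $x\notin S$, because $q_x<1$. Fix $u$, and run the backward exploration from $u$ with the edges into $x$ deleted. Let $B'$ be the resulting set, and let $\mathcal A$ be the event that $x\in B'$ and $B'\cap S=\emptyset$.

On $\mathcal A$, a simple live path from $S$ to $x$ cannot meet $B'$ before $x$, so it uses only unrevealed edges. Hence

$$\Pr[\mathcal A,\ x\in R]\le q_x\Pr[\mathcal A],\qquad\Pr[\mathcal A,\ x\notin R]\ge\Pr[\mathcal A]/2.$$

If $\mathcal A$ holds and $x\notin R$, then $x\to u$ and $u\notin R$.

An edge that is live and pivotal for $u$ lies on every live path from $S$ to $u$. So at most one out-edge of $x$ has this property, and if one does, then $\mathcal A$ holds and $x\in R$. Therefore

$$\sum_{e=(x,y)}p_e\Pr[e\text{ is pivotal for }u]\le q_x\Pr[\mathcal A]\le2q_x\Pr[x\to u,\ u\notin R].$$

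Summing with weights $w_u$ and using (6) completes the proof. ∎

The contribution of the light nodes to the sum in part (b) is

$$\Psi=\sum_ev_e\Delta_e\partial_e=\sum_xq_x\omega_x=\mathbb E\,\omega(R).$$

Lemma 9 gives $\sum_ev_e\Delta_e^2\le2n\mu^2$. By Cauchy–Schwarz and part (a),

$$\Psi\le\sqrt{2n\mu^2\cdot8\lambda\mu\sigma}=4\mu\sigma\sqrt{\lambda n/k}.\tag{12}$$

### B.3 Large and small cascades

It remains to bound $\Psi$ in terms of $n^{1/3}$. Let $\mathcal B=\{A\subseteq V:\omega(A)>n^{2/3}\mu^2\}$. Write $\Psi=\Psi_1+\Psi_2$, where

$$\Psi_1=\sum_ev_e\Delta_e\partial_e^{\mathcal B},\qquad\Psi_2=\sum_ev_e\Delta_e\,\mathbb E\big[I_e\mathbf 1\{R_e\notin\mathcal B\}\big].$$

**Large cascades.** Markov's inequality gives $s=\Pr[R\in\mathcal B]\le\Psi/(n^{2/3}\mu^2)$. By Cauchy–Schwarz and Lemma 8,

$$\Psi_1\le\sqrt{2n\mu^2\cdot8\lambda s\mu\sigma}\le4\sqrt{\lambda n^{1/3}\mu\sigma\,\Psi}\le\frac\Psi2+8\lambda n^{1/3}\mu\sigma.\tag{13}$$

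**Small cascades.** Explore forward from $S$. Repeatedly take the first reached but unprocessed node in a fixed order, and *process* it by revealing its out-edges one at a time. Stop when no such node remains, or when processing the next node would raise the total $\omega$-weight of the processed nodes above $n^{2/3}\mu^2$. Let $P$ be the set of processed nodes, and put

$$Z=\sum_{e=(x,y)}\mathbf 1\{x\in P\}\,\Delta_e(\xi_e-p_e).$$

For $e=(x,y)$, the event $x\in P$ does not depend on $\xi_e$. Also, $w(R)=w(R_e)+\xi_eI_e$. Hence

$$\mathbb E[Z\,w(R)]=\sum_{e=(x,y)}v_e\Delta_e\,\mathbb E\big[I_e\mathbf 1\{x\in P\}\big].$$

If $I_e>0$, then $x\in R_e$. If also $R_e\notin\mathcal B$, the exploration of $L-e$ processes all of $R_e$, and so $x\in P$. It follows that $\Psi_2\le\mathbb E[Z\,w(R)]$.

Put $a=1/(n^{1/3}\mu)$. By Lemma 9, each increment of $aZ$ is at most 1. It has conditional mean zero and conditional variance $a^2v_e\Delta_e^2$. Along every run, these variances sum to $a^2\omega(P)\le1$. Since $\exp(z)\le1+z+z^2$ for $z\le1$, we get $\mathbb E\exp(aZ-a^2\omega(P))\le1$, and so $\mathbb E\exp(aZ)\le\exp(1)$.

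Now apply Jensen's inequality under the probability measure with density $w(R)/\sigma$. This density is at most $2n$ by (7), so

$$\frac a\sigma\,\mathbb E[Z\,w(R)]\le\ln\mathbb E\Big[\frac{w(R)}\sigma\exp(aZ)\Big]\le1+\ln(2n)\le2\lambda.$$

Thus $\Psi_2\le2\lambda n^{1/3}\mu\sigma$. Together with (13), this gives $\Psi\le20\lambda n^{1/3}\mu\sigma$.

Combining this with (12), we have $\Psi\le20\lambda D\mu\sigma$. Adding the contribution $16\lambda\mu\sigma$ of the other nodes, and using $D\ge1$, proves part (b). ∎

## C Proof of Theorem 7

**Part 1.** Let $\Lambda=\ln(2m/\gamma)$ and $t=\lceil128m\lambda\Lambda/(\epsilon^2k)\rceil$. Split $V$ into $\lceil n/k\rceil$ sets of at most $k$ nodes, query each set $t$ times, and form the intervals (2).

As in the proof of Theorem 4, the intervals contain $\theta$ with probability at least $1-\gamma$. They satisfy $\sum_ea_e^2\le4m\Lambda/t\le\epsilon^2k/(32\lambda)$. Case 2 of Lemma 6 and (1) finish the proof.

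**Part 2.** Let $K$ be the least power of two greater than $12/\rho$, and let $\gamma_0=1/(8K)$. Let $W=2^r$ be the largest power of two with $KkW(r+2)\le n/4$. If $c$ is small enough, then $W\ge2K$. Put

$$Q=KkW,\qquad d=\min\{Q,\lfloor m/(2Q)\rfloor\},\qquad M=Qd.$$

With constants depending on $K$, we have $W=\Omega(n/(k\log n))$ and $M\ge\min\{Q^2,m/4\}=\Omega(m/\log^2n)$.

*The graph.* A *butterfly* has nodes $(i,z)$ for $0\le i\le r$ and $z\in\{0,1\}^r$. For $i<r$, the node $(i,z)$ has edges to $(i+1,z)$ and to $(i+1,z')$, where $z'$ is $z$ with bit $i+1$ flipped. The $W$ nodes at level $r$ are its *outputs*.

Take $K$ groups of $k$ butterflies each. Add $Kk$ disjoint directed cycles of length $W$. Number the cycle nodes $0,\dots,Q-1$ so that node $j$ lies on cycle $j\bmod Kk$.

In each group, number the outputs $0,\dots,kW-1$. For $0\le j<kWd$, add a *cross edge* from output $\lfloor j/d\rfloor$ to cycle node $j\bmod Q$. These edges are distinct because $d\le Q$. Every output has $d$ cross edges, and every cycle receives $Wd/K$ of them from each group.

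The graph has $Q(r+2)\le n/4$ nodes, and we pad it with isolated nodes. It has $M\le m/2$ cross edges and $(2r+1)Q\le m/2$ other edges.

*The probabilities.* In each butterfly, choose a uniformly random *root* at level 0. Its descendants in the butterfly form a binary tree with $2W-1$ nodes, including all outputs. Let $\theta$ give probability 1 to the edges of these trees and of the cycles, and probability 0 to all other edges. Under $\theta$, every node has spread at most $2W$.

*Few cross edges are observed.* An out-edge query observes at most $kd$ cross edges.

For cascade queries, consider a fixed node at level $i$ of a butterfly. It lies in the tree with probability $2^{i-r}$, and then reaches $2^{r-i}$ outputs. Otherwise it reaches no output. So, on average over the roots, a predetermined cascade query also observes at most $kd$ cross edges.

In either model we can therefore fix the roots so that $\bar t\le Tkd$, where $E_0$ is the set of cross edges.

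Let $p'=K/(Wd)\le1/2$, so that $\mathrm{kl}(0,p')\le2p'$. Suppose that $T\le WM/(64K^3k)$. Then Lemma 2 applies with $\delta=1/(4K)$, and gives a successful outcome with $|U|\le M/(2K)$. This is half the number of cross edges in one group.

*The robust ratio is small.* Choose a group that contains at most $k/K$ nodes of $S_{\rm out}$. Raise to $p'$ its cross edges that are not in $U$. The resulting vector $\theta'$ lies in $\Theta_{\rm out}$.

A seed in this group reaches at most $Wdp'=K$ cycles in expectation. Hence

$$\sigma_{\theta'}(S_{\rm out})\le2Wk+\frac kK\cdot KW=3Wk.$$

Now seed the $k$ roots of the chosen group. If cycle $j$ receives $b_j$ raised edges, then $b_jp'\le1$ and $\sum_jb_jp'\ge Kk/2$. Cycle $j$ is reached with probability at least $1-\exp(-b_jp')\ge b_jp'/2$. So $\mathrm{OPT}(\theta')\ge KkW/4$.

It follows that $g(\Theta_{\rm out},S_{\rm out})\le12/K<\rho$, contradicting success. We conclude that

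$$T>\frac{WM}{64K^3k}=\Omega\Big(\frac{mn}{k^2\log^3n}\Big).\qquad∎$$
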